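# A Short Convergence Proof for the Modified Broyden Method for Nonsmooth Generalized Equations

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Adly and Ngai on the local convergence of a damped Broyden method for the inclusion $0\in f(x)+F(x)$, posed from a Hilbert space to a Banach space. Under their assumptions of semismoothness, uniform metric regularity and a lower bound on the admissible step length, suitably chosen iterates converge q-linearly from good initial data. They converge q-superlinearly if, in addition, the initial operator errors are compact and the admissible step length is asymptotically at least the distance to the solution. A weakly null sequence, built from products of orthogonal projections, replaces the collective compactness argument. A single error estimate then gives both rates, so no separate Dennis-Moré theorem is required. The closedness and isolatedness hypotheses of the original statement are not needed.

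*Keywords:* Broyden's update, generalized equations, metric regularity, superlinear convergence, products of projections.

*2020 Mathematics Subject Classification:* 49J53, 65J15, 65K15, 90C53.

## 1. Introduction and preliminaries

Let $X$ be a real Hilbert space and $Y$ a real Banach space. This note concerns the generalized equation

$$0\in f(x)+F(x), \tag{1}$$

in which $f\colon X\to Y$ is continuous and the multifunction $F\colon X\rightrightarrows Y$ has closed graph. A quasi-Newton method for (1) replaces $f$ at each iteration by an affine model with linear part $B_k$. Broyden's rule [5] obtains $B_{k+1}$ from $B_k$ by a correction of rank at most one.

For smooth equations in finite dimensions, superlinear convergence was proved by Broyden, Dennis and Moré [6] and characterized by Dennis and Moré [8]. The Hilbert space theory was developed by Sachs [15], by Griewank [11], who related the rate to the essential norm of the initial operator error, and by Kelley and Sachs [12], who used collective compactness. Generalized equations with smooth $f$ were treated by Aragón Artacho, Belyakov, Dontchev and López [4]. Constrained variants have since been studied in [3] and [7].

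Adly and Ngai [2] observed that for semismooth $f$ the classical method may fail to be q-linearly convergent. They introduced a damped method and proved its local linear and superlinear convergence [2, Theorem 4.3]. This is the culminating theorem of their paper, and the one we reprove. Their proof, the only one known to us, obtains the linear rate from a stability theorem of [1]. The superlinear rate takes four more steps:

- a Dennis-Moré criterion for the damped iteration, based on strong metric subregularity;
- the construction of a limiting derivative $A$, with a new secant estimate relative to $A$;
- a weak Dennis-Moré condition, obtained from a perturbed recursion for adjoints, after [14];
- the collective compactness of the operators $B_k-A$, obtained by a diagonal argument, after [12].

We replace these four steps by a short lemma on projections (Section 2) and a second use of the estimate that gives the linear rate. Section 3 solves the auxiliary inclusions by the classical Lyusternik-Graves iteration. Section 4 contains the theorem and its proof. For the linear rate we keep the bounded deterioration scheme of [6], together with the choice of generalized derivatives and the secant estimate of [2]. No result of these papers is assumed.

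We write $\mathbb B(x,r)$ for an open ball and $d(x,S)$ for the distance from a point to a set. The space of bounded linear operators from $X$ to $Y$ is $\mathcal L(X,Y)$, its closed unit ball is $\mathbb B_{\mathcal L}$, and its subspace of compact operators is $\mathcal K$. For a sequence $x_k\to\bar x$, convergence is *q-linear* if $\limsup_k\|x_{k+1}-\bar x\|/\|x_k-\bar x\|<1$, and *q-superlinear* if this upper limit is $0$. An iteration that reaches $\bar x$ is stopped there and is regarded as having both properties.

## 2. A Dennis-Moré condition from products of projections

Up to a small remainder, Broyden's update multiplies the operator error on the right by an orthogonal projection. The following lemma deals with any recursion of this form.

**Lemma 2.1.** *Let $(u_k)$ be unit vectors in $X$, and let $Q_k:=I-u_k\langle u_k,\cdot\rangle$ be the orthogonal projection onto $u_k^\perp$. Suppose that $E_k,R_k\in\mathcal L(X,Y)$ satisfy*

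$$E_{k+1}=E_kQ_k+R_k,\qquad \sum_{k=0}^\infty\|R_k\|<\infty .$$

*If $d(E_k,\mathcal K)\to0$, then $\|E_ku_k\|\to0$.*

**Proof.** Fix $m$ and put $w_k:=Q_m\cdots Q_{k-1}u_k$ for $k>m$. Given $h\in X$, put $h_k:=Q_{k-1}\cdots Q_mh$. Then

$$\langle h,w_k\rangle^2=\langle h_k,u_k\rangle^2=\|h_k\|^2-\|h_{k+1}\|^2\longrightarrow0,$$

because $(\|h_k\|)$ is nonincreasing. Thus $w_k\to0$ weakly, and so $\|Cw_k\|\to0$ for every $C\in\mathcal K$. Since $\|w_k\|\le1$, it follows that $\limsup_k\|E_mw_k\|\le d(E_m,\mathcal K)$.

Iterating the recursion gives

$$E_ku_k=E_mw_k+\sum_{j=m}^{k-1}R_jQ_{j+1}\cdots Q_{k-1}u_k .$$

Hence $\limsup_k\|E_ku_k\|\le d(E_m,\mathcal K)+\sum_{j\ge m}\|R_j\|$. Let $m\to\infty$. $\square$

**Remark 2.2.** For Broyden's method, conclusions of this kind go back to [11] and [12], and the Pythagorean identity also underlies the weak condition in [14] and [2]. The vectors $w_k$ form the auxiliary sequence of the Kaczmarz algorithm, which is known to satisfy Bessel's inequality; see Kwapień and Mycielski [13] and Szwarc [16]. The simplification comes from letting the projections act on the vectors. One then handles a single compact operator at a time, rather than a whole family.

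## 3. Solvability of the auxiliary inclusions

The next statement is a special case of the Lyusternik-Graves theorem (see [9], [10]). We include the usual iterative proof.

**Lemma 3.1.** *Let $\Phi\colon X\rightrightarrows Y$ have closed graph, with $0\in\Phi(0)$. Suppose that, for some $\kappa\ge1$ and $a>0$,*

$$d(z,\Phi^{-1}(y))\le\kappa\,d(y,\Phi(z))\quad\text{whenever }\|z\|<a,\ \|y\|<a .$$

*Let $T\in\mathcal L(X,Y)$ and $v\in Y$ satisfy $4\kappa\|T\|\le1$ and $4\kappa\|v\|<a$. Then there is $z\in X$ with $v+Tz\in\Phi(z)$ and $\|z\|\le4\kappa\|v\|$.*

**Proof.** Starting from $(z_0,y_0)=(0,0)$, we construct points $(z_j,y_j)$ of the graph of $\Phi$ such that

$$y_{j+1}=v+Tz_j,\qquad \|z_{j+1}-z_j\|\le2\kappa\|y_{j+1}-y_j\|\le2^{1-j}\kappa\|v\| .$$

Once $(z_j,y_j)$ is found, we have $\|z_j\|\le4\kappa\|v\|<a$ and $\|y_{j+1}\|\le2\|v\|<a$. The hypothesis therefore provides $z_{j+1}\in\Phi^{-1}(y_{j+1})$ satisfying the first inequality (take $z_{j+1}=z_j$ if $y_{j+1}=y_j$). The second inequality is clear for $j=0$. For $j\ge1$ it follows from $2\kappa\|T(z_j-z_{j-1})\|\le\frac12\|z_j-z_{j-1}\|$.

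The sequence $(z_j)$ is Cauchy. Since the graph is closed, its limit has the required properties. $\square$

## 4. Convergence of the modified Broyden method

Let $\bar x$ solve (1), and let $\mathcal H\colon X\rightrightarrows\mathcal L(X,Y)$ have nonempty values on a neighborhood $V$ of $\bar x$. The following are the conditions (A1.2') and (A2) of [2], and the uniform metric regularity assumed there.

**Assumption (A1).** For each $\varepsilon>0$, the inclusion $\mathcal H(x)\subseteq\mathcal H(\bar x)+\varepsilon\mathbb B_{\mathcal L}$ holds for all $x$ sufficiently near $\bar x$.

**Assumption (A2).** There are $c>0$, $\gamma\in(0,1]$ and radii $r_x\in(0,+\infty]$ such that, for all $x\in V\setminus\{\bar x\}$,

$$\mathcal H(x)\subseteq\mathcal H(x')+c\|x-\bar x\|^\gamma\,\mathbb B_{\mathcal L}\quad\text{whenever }\|x'-x\|<r_x, \tag{2}$$

$$\|f(x)-f(\bar x)-A(x-\bar x)\|\le c\|x-\bar x\|^{1+\gamma}\quad\text{for all }A\in\mathcal H(x). \tag{3}$$

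**Assumption (A3).** There are $\kappa\ge1$ and $a>0$ such that, for every $H\in\mathcal H(\bar x)$, the multifunction $\Phi_H(x):=f(\bar x)+H(x-\bar x)+F(x)$ satisfies

$$d(x,\Phi_H^{-1}(y))\le\kappa\,d(y,\Phi_H(x))\quad\text{whenever }\|x-\bar x\|<a,\ \|y\|<a .$$

Requiring $\kappa\ge1$ is no restriction. In [2], $r_x$ is the largest radius for which (2) holds; here any admissible choice is allowed. We set

$$\ell:=\liminf_{x\to\bar x,\ x\neq\bar x}\frac{r_x}{\|x-\bar x\|}\in[0,+\infty].$$

The method of [2] is the following.

**(MBA)** Fix a sequence $(\theta_k)$ in $(0,1)$ with $\theta_k\to0$. Start from $x_0\in X$ and $B_0\in\mathcal L(X,Y)$ with

$$d(B_0,\mathcal H(x_0))\le c\|x_0-\bar x\|^\gamma . \tag{4}$$

At iteration $k$, find $p_k$ such that

$$0\in f(x_k)+B_kp_k+F(x_k+p_k). \tag{5}$$

Let $t_k:=1$ if $\|p_k\|<r_{x_k}$, and $t_k:=(1-\theta_k)r_{x_k}/\|p_k\|$ otherwise. Put $d_k:=t_kp_k$, $x_{k+1}:=x_k+d_k$ and

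$$B_{k+1}:=B_k+\frac{\big(f(x_{k+1})-f(x_k)-B_kd_k\big)\langle d_k,\cdot\rangle}{\|d_k\|^2}. \tag{6}$$

**Theorem 4.1.** *Suppose that* (A1)–(A3) *hold and that $\ell>0$, and put $K:=4\kappa$. There are $\eta\in(0,1)$ and a neighborhood $U$ of $\bar x$ such that the following hold for every $x_0\in U$ and every $B_0$ satisfying* (4).

(i) *At each iteration of* (MBA) *one can choose a solution $p_k$ of* (5) *with*

$$\|x_k+p_k-\bar x\|\le K\,\|f(x_k)-f(\bar x)-B_k(x_k-\bar x)\| . \tag{7}$$

*Every sequence generated in this way satisfies $\|x_{k+1}-\bar x\|\le\eta\|x_k-\bar x\|$ at each iteration.*

(ii) *If $B_0-H$ is compact for every $H\in\mathcal H(\bar x)$, then every such sequence either reaches $\bar x$ or satisfies*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\max\{0,1-\ell\}.$$

*In particular, if also $\ell\ge1$, the convergence is q-superlinear.*

**Proof.** After translating $X$ and moving the constant $f(\bar x)$ from $f$ to $F$, we may assume that $\bar x=0$ and $f(0)=0$. Then $\Phi_H=H+F$. Fix $0<\sigma<\min\{1,\ell\}$ and set

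$$\tau:=\frac\sigma2\inf_k(1-\theta_k)\in(0,1),\qquad \eta:=1-\frac\tau2,\qquad M:=\frac{4c}{1-\eta}.$$

Choose $\delta\in(0,a)$ so small that $U:=\mathbb B(0,\delta)\subseteq V$ and, for all $x\in U\setminus\{0\}$,

$$r_x\ge\sigma\|x\|,\qquad \mathcal H(x)\subseteq\mathcal H(0)+\frac1{2K}\mathbb B_{\mathcal L},\qquad \Big(2c+\frac M{1-\eta^\gamma}\Big)\delta^\gamma\le\frac1{2K}. \tag{8}$$

(i) Along with the iterates we choose operators $A_k\in\mathcal H(x_k)$, and we write

$$E_k:=B_k-A_k,\qquad \rho_k:=f(x_k)-A_kx_k,\qquad u_k:=d_k/\|d_k\| .$$

By (3), $\|\rho_k\|\le c\|x_k\|^{1+\gamma}$. By (4) and $\|x_0\|<\delta$, we can choose $A_0$ with $\|E_0\|\le c\delta^\gamma$. With $Q_k$ as in Lemma 2.1, we prove by induction that

$$\|x_{k+1}\|\le\eta\|x_k\|\qquad\text{and}\qquad \|E_{k+1}-E_kQ_k\|\le M\|x_k\|^\gamma . \tag{9}$$

Assume that (9) holds for all indices smaller than $k$, and that $x_k\ne0$. Then $x_k\in U$ and $\|E_k\|\le c\delta^\gamma+M\delta^\gamma\sum_{j<k}\eta^{\gamma j}$, so (8) gives

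$$\|E_k\|+c\|x_k\|^\gamma\le\frac1{2K}. \tag{10}$$

*The auxiliary inclusion.* By (8), there is $H\in\mathcal H(0)$ with $\|H-A_k\|\le1/(2K)$. Put

$$T:=H-B_k,\qquad v_k:=B_kx_k-f(x_k)=E_kx_k-\rho_k .$$

By (10), $K\|T\|\le1$ and $K\|v_k\|\le\frac12\|x_k\|<a$. In terms of $z_k:=x_k+p_k$, conditions (5) and (7) read

$$v_k+Tz_k\in\Phi_H(z_k),\qquad \|z_k\|\le K\|v_k\| . \tag{11}$$

Lemma 3.1 shows that such a point exists. Let $z_k$ be any point satisfying (11).

*The damped step.* We have $\|z_k\|\le\frac12\|x_k\|$, and hence $0<\|p_k\|\le2\|x_k\|$. Together with $r_{x_k}\ge\sigma\|x_k\|$, this gives $\tau\le t_k\le1$. Since

$$x_{k+1}=(1-t_k)x_k+t_kz_k, \tag{12}$$

we obtain $\|x_{k+1}\|\le(1-t_k/2)\|x_k\|\le\eta\|x_k\|$. In particular, $\|d_k\|\ge(1-\eta)\|x_k\|$.

*The update.* By construction $\|d_k\|<r_{x_k}$, so (2) provides $A_{k+1}\in\mathcal H(x_{k+1})$ with $\|A_{k+1}-A_k\|\le c\|x_k\|^\gamma$. The vector

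$$s_k:=f(x_{k+1})-f(x_k)-A_kd_k=\rho_{k+1}-\rho_k+(A_{k+1}-A_k)x_{k+1}$$

has norm at most $3c\|x_k\|^{1+\gamma}$, and (6) can be written as

$$E_{k+1}-E_kQ_k=A_k-A_{k+1}+\frac{s_k\langle u_k,\cdot\rangle}{\|d_k\|}.$$

The right side has norm at most $\big(c+3c/(1-\eta)\big)\|x_k\|^\gamma\le M\|x_k\|^\gamma$. This proves (9), and with it (i).

(ii) Assume that $x_k\ne0$ for all $k$. Since $B_k-B_0$ has finite rank, $B_k-H$ is compact for every $H\in\mathcal H(0)$. Therefore, by (A1),

$$d(E_k,\mathcal K)\le d(A_k,\mathcal H(0))\longrightarrow0 .$$

By (9), $\sum_k\|E_{k+1}-E_kQ_k\|<\infty$. Lemma 2.1 now yields $\|E_ku_k\|\to0$.

Because $x_k=z_k-\|p_k\|u_k$, we have $v_k=E_kz_k-\|p_k\|E_ku_k-\rho_k$. Inserting this in (11), and using (10) and $\|p_k\|\le2\|x_k\|$, we get

$$\|z_k\|\le\tfrac12\|z_k\|+K\big(2\|E_ku_k\|+c\|x_k\|^\gamma\big)\|x_k\| .$$

Thus $\|z_k\|/\|x_k\|\to0$, and so $\|p_k\|/\|x_k\|\to1$. As $\theta_k\to0$, the definition of $t_k$ gives $\liminf_kt_k\ge\min\{1,\ell\}$. The conclusion follows from (12). $\square$

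**Remark 4.2.** Theorem 4.1 contains [2, Theorem 4.3], whose conditions (50) and (45) are $\ell>0$ and $\ell\ge1$. That theorem also assumes that $\mathcal H(\bar x)$ is closed and, for the superlinear rate, that

$$\Phi_H^{-1}(0)=\{\bar x\}\quad\text{for all }H\in\mathcal H(\bar x). \tag{13}$$

We used neither assumption. The proof in [2] selects its iterates by an inequality of the form (7) as well.

When (13) holds, the rule (7) just says that $x_k+p_k\in U$. Indeed, in the notation of the proof, (7) gives $\|z_k\|\le\frac12\|x_k\|<\delta$. Conversely, if $z_k\in U$ and $v_k+Tz_k\in\Phi_H(z_k)$, then (A3) and (13) give

$$\|z_k\|\le\kappa\|v_k+Tz_k\|\le\kappa\|v_k\|+\tfrac14\|z_k\|,$$

which implies (7). Under (13), the theorem therefore applies to every run of (MBA) from the stated initial data whose points $x_k+p_k$ lie in $U$.

Without (13), some selection rule is necessary.

**Example 4.3.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $F\equiv\{0\}$, $f(\xi,\zeta)=\xi$ and $\bar x=0$. Take $\mathcal H\equiv\{f\}$, $r_x=+\infty$ and $B_0=f$. All the hypotheses of Theorem 4.1 hold, with $\ell=+\infty$. For any $\zeta_0\ne0$, the sequence $x_k=(0,2^{-k}\zeta_0)$ is generated by (MBA) and converges only q-linearly. The rule (7) gives $x_1=0$ instead.

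## 5. Concluding remarks

Both rates come from the inequality $\|z_k\|\le K\|E_kx_k-\rho_k\|$. The linear rate uses only that $E_k$ stays small, while the superlinear rate also uses that $E_k$ tends to zero along the steps. The compactness hypothesis enters only through Lemma 2.1. That lemma involves neither $f$ nor $F$ and allows arbitrary directions $u_k$, so it is available for any variant of Broyden's method whose operator errors satisfy its hypotheses. When (13) fails, the rule (7) refers to the unknown solution, and Theorem 4.1 should then be read as an existence statement, like the linear convergence assertion of [2].
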